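# Delayed-Choice Readout Removes the Logical Cost of Probing in Self-Calibrating Fault Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fault-tolerant processor can retune its gates from its own detection events. The detection rate is flat at the calibrated point, however, so controllers detune the gates on purpose to see a slope. We ask whether the resulting logical errors are unavoidable, and find that the answer depends on when the measurement bases are chosen. If they are fixed in advance, the Fisher information about a control parameter is bounded by a multiple of the excess logical error probability. This forces $\Omega(\sqrt T)$ excess failures in $T$ epochs. We give a controller that instead leaves some qubits unread until the decoder's answer is certain, and then measures them in rotated bases. Provided that waiting qubits do not flip, the logical channel is exactly that of the unprobed circuit, yet the outcomes respond linearly to every gate's control error. For teleportation-based low-density parity-check (LDPC) circuits below a constant noise rate, every gate converges at a rate independent of the code distance. The excess number of failures is $O(\log T)$, which is optimal. Under drift of speed $v$, the excess failure rate improves from $\Omega(v^{2/5})$ to the optimal $\Theta(v^{2/3})$.

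## I. Introduction

The analog controls of a quantum processor drift during a long computation, and syndrome data can be used to correct them without stopping it [1–4]. Gong and Hu [5] gave this approach a rigorous basis. They proved that the twirled detection rate is locally convex. They also showed that stochastic descent reaches an excess detection rate $\varepsilon$ in $O(\varepsilon^{-2})$ epochs, with no dependence on the code distance for LDPC codes.

Their guarantee concerns the control vector that the algorithm outputs. The processor, meanwhile, runs at deliberately perturbed controls while it holds logical data. This exploration noise is a recognized cost of self-calibration [2]. Kamen *et al.* [6] recently used gate repetition to reduce the excess logical failures by 31–40% in simulations. Classical theory suggests that some cost must remain, since minimizing a quadratic from noisy function values has regret of order $\sqrt T$ [7]. Must a processor then make additional logical errors in order to learn how its gates are miscalibrated?

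Here we show that it need not. A decoder's answer is usually settled before all the qubits have been read. Once it is settled, the remaining qubits can be measured in any basis without affecting the computation. We choose bases in which the amplitudes for "fault" and "no fault" interfere, which gives a signal linear in the control error. We also prove that controllers which fix their measurements in advance cannot avoid the cost.

| Excess logical failures | Bases fixed in advance | Delayed choice |
|---|---|---|
| Total, after a one-time drift | $\Omega(\sqrt T)$ | $\Theta(\log T)$ |
| Per epoch, at drift speed $v$ | $\Omega(v^{2/5})$ | $\Theta(v^{2/3})$ |

Several ingredients are known. Magann *et al.* [4] contrast the linear response of circuits with random outcomes and the quadratic response of circuits with definite outcomes, such as syndrome extraction. Restoring interference by a late choice of basis is the quantum eraser [8], and adaptive measurement of redundant qubits is familiar from loss-tolerant codes [9]. Vyas [10] isolates coherent errors by correlating outcomes with twirling labels. Our cluster estimates follow Ref. [11], and our $\sqrt T$ argument follows the pattern of Shamir's [7]. The costs of calibration experiments run separately from storage are studied in Ref. [12]. To our knowledge, the probes of zero logical cost, the inequality between information and logical error, and the resulting separation are new.

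## II. Delayed-choice calibration and logical regret guarantees

An epoch is one *block*: a Clifford circuit of one- and two-qubit gates on $n$ qubits, each of which ends in a $Z$ readout. The input may be entangled with a register that the block does not touch. A detector is a set of readouts whose ideal parity is even for every allowed input. Let $\mathcal C\subseteq\mathbb F_2^n$ be the set of records that satisfy all detectors.

A nonzero linear map $\Lambda$ on $\mathcal C$ gives the logical outcomes and frame updates. The distance $d$ is the least weight of a word $c\in\mathcal C$ with $\Lambda(c)\ne0$. A decoder is a map satisfying
$$\mathrm{Dec}(x+c)=\mathrm{Dec}(x)+\Lambda(c)\qquad(c\in\mathcal C).$$

The block has $N$ locations. These are the gates, identity gates carrying input and idle noise, and one readout location per qubit, which we identify with that qubit. The *cone* $B_i$ is the set of qubits reached by Pauli operators propagated from location $i$ to the end of the circuit.

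**Assumption 1 (Locality).** Each cone and each detector contains at most $w$ qubits. Each qubit lies in at most $w$ cones and at most $w$ detectors.

For LDPC codes this covers a round of Knill error correction with supplied encoded Bell pairs [13] and foliated codes [14]. It also covers syndrome extraction in which the data qubits are teleported every cycle, as in leakage reduction [15].

Location $i$ has controls $\theta_i$ of bounded dimension, possibly zero, and an unknown optimum $\theta_i^*$. Both lie in the ball of radius $r\le\pi/8$ about the origin, separately for each location. With $\delta_i=\theta_i-\theta_i^*$, the ideal gate is followed by
$$V_i=e^{-\mathrm iH_i},\qquad H_i=\sum_P(h_{iP}\cdot\delta_i)P+O(\|\delta_i\|^2).$$
The couplings $h_{iP}$ are known. They and the implied constant are uniformly bounded. As in Ref. [5], the circuit is twirled: the error becomes $R_iV_iR_i$, with independent uniform Pauli *labels* $R_i$.

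An independent baseline Pauli fault follows, with probability at most $p<1/2$. At readout $j$ this fault is an $X$ flip before the measurement, with probability $p_j\in[p^2,p]$.

**Assumption 2 (Detectability, as in Ref. [5]).** For some $\mu>0$ and all $i$ and $\delta$, we have $\sum_P(h_{iP}\cdot\delta)^2\ge\mu\|\delta\|^2$. The sum runs over the Paulis at $i$ that flip a detector.

**Assumption 3 (Waiting).** A readout can be postponed without changing its $Z$ measurement. A postponed qubit can instead be measured in the $X$ or $Y$ basis. Such an outcome is flipped independently, with unknown probability at most $1/4$.

Assumption 3 allows substantial dephasing. Bit flips during the wait are treated in Sec. II E.

After averaging over labels, the record is an ideal record plus a random flip pattern $e$. The block fails when $\mathrm{Dec}(e)\neq0$. Let $L_0$ be the failure probability at perfect calibration with the maximum-likelihood (ML) decoder. Let $L_t$ be the failure probability of block $t$ as it is actually run. The *logical regret* is
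$$\mathrm{Reg}(T)=\sum_{t=1}^T\mathbb E[L_t-L_0].$$

### A. Probing without changing the logical channel

Choose a set $W$ of qubits to withhold, and read all the others. A test on these first-stage bits is *sound* if it accepts only when $\mathrm{Dec}$ has the same value for every assignment of the withheld bits. If the test accepts, output that value and measure $W$ in any basis. Otherwise, read $W$ in the $Z$ basis and decode as usual.

**Theorem 1 (Probes of zero logical cost).** *Under Assumption 3, take any state before the readout, any decoder, any $W$ and any sound test. The joint state of the decoder's output, the first-stage bits and the untouched register is exactly the same as under ordinary readout.*

To use this freedom, define a *probe* $b=(i,P)$ for each Pauli $P$ at location $i$ that flips a detector, and fix one such detector $D$. Let $\widehat P$ be $P$ propagated to the end of the circuit, and put
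$$O_b=\mathrm i\,Z_D\widehat P,\qquad R_iPR_i=s_bP,$$
where $Z_D=\prod_{j\in D}Z_j$ and $s_b=\pm1$.

Since $Z_D$ and $\widehat P$ anticommute, $O_b$ is a Hermitian product of single-qubit Paulis. It is supported on the *footprint* $D\cup B_i$. Its $X$ and $Y$ factors lie on the set $W_b\subseteq B_i$ of readouts that $P$ flips, so only these need to be withheld.

For the test, call two locations adjacent if their cones intersect or meet a common detector. A set $F$ is *$(\alpha,k)$-sparse* if $|F\cap K|<\alpha|K|$ for every connected set $K$ of at least $k$ locations. Put $m=\max\{\lceil\log_2N\rceil,48w\}$.

> **Algorithm 1: Delayed-choice calibration**
>
> **Input:** probe rate $f$ and step sizes $\eta_t$. **For** each block $t$:
>
> 1. Nominate each probe independently with probability $f$. Keep those whose footprint meets no other nominated footprint. Let $W$ be the union of their sets $W_b$.
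> 2. Run the block at the current controls, without perturbation. Read the qubits outside $W$ and fill in zeros on $W$, obtaining $\tilde x$.
> 3. Find a minimum-weight $\hat e\in\tilde x+\mathcal C$. Accept if $W\cup\operatorname{supp}\hat e$ is $(1/6,m)$-sparse.
> 4. On acceptance, output $\Lambda(\tilde x+\hat e)$, complete the measurement of each kept $O_b$, and let $S_b$ be $s_b$ times its outcome. On rejection, read $W$ normally and apply the ML decoder. Set all unassigned $S_b$ to zero.
> 5. Put $\hat g_i=\sum_PS_{(i,P)}h_{iP}$. Replace $\theta_i$ by the projection of $\theta_i-\eta_t\hat g_i$ onto its ball.

The test takes one minimum-weight decoding and a polynomial-time check.

### B. Self-calibration after a one-time control drift

We first take the optimum to be fixed.

**Theorem 2 (Logarithmic logical regret).** *Under Assumptions 1–3 there are positive constants $p_0,r,f,a,C$, independent of $n$, $N$ and $d$, with the following property. If $p\le p_0$ and $d\ge wm$, the test in Algorithm 1 is sound. With $\eta_t=1/(a(t+1))$,*
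$$\mathbb E\|\delta_{i,t}\|^2\le\frac Ct\quad\text{for every }i,\qquad \mathrm{Reg}(T)\le CN2^{-d/w}(1+\ln T).$$

Each detector sees a bounded number of locations, so its expected excess rate falls below $\varepsilon$ after $O(1/\varepsilon)$ epochs. This bound holds for the controls that are actually applied. The theorem also holds for minimum-weight decoding, with $L_0$ replaced by that decoder's calibrated failure probability.

### C. The logical cost of fixing the measurements in advance

For the lower bounds, suppose that readout $j$ has the control error $e^{-\mathrm i(\theta-\theta^*)X}$ and that only this $\theta^*$ is unknown. Each block receives a fresh input independent of $\theta^*$.

A *prompt* controller sees all past records and labels. Before each block it chooses a decoder and an arbitrary error unitary at every location. At $j$ the resulting error is $e^{\mathrm i\theta^*X}A$, with $A$ of its choice. The errors are twirled, and all qubits are read in the $Z$ basis. This class contains the perturbation schemes of Refs. [2, 5], applied block by block to a twirled circuit. It also allows any qubits to be sacrificed to rotated measurements chosen in advance.

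Let $e$ be the baseline flip pattern and $\mathbf 1_j$ a unit vector. Define
$$\kappa_j=\min_{y\in\mathbf 1_j+\mathcal C}\ \min_{\mathrm{Dec}}\ \frac{\Pr[\mathrm{Dec}(e)\ne0]+\Pr[\mathrm{Dec}(e+y)\ne0]}2-L_0 .$$
This is the least logical cost of a fault that has the syndrome of bit $j$ and occurs with probability $1/2$. In the setting of Theorem 2, some $\kappa_j$ is positive for almost all readout rates (Lemma 7).

**Theorem 3 (Lower bounds on logical regret).** *Suppose that $\kappa_j>0$.*

*(a) If a prompt block has failure probability $L_0+E$, its record and labels carry Fisher information at most $8E/(p_j\kappa_j)$ about $\theta^*$. For every prompt controller and every $T\ge p_j/(256r^4)$, some $\theta^*\in[-r,r]$ gives*
$$\mathrm{Reg}(T)\ge\frac{\kappa_j}{40}\sqrt{p_jT}.$$

*(b) Suppose a controller with controls in the allowed balls may learn from an arbitrary measurement of each block, at no charge. Some $\theta^*\in[-r,r]$ still gives*
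$$\mathrm{Reg}(T)\ge\frac{\kappa_j}4\ln\Big(1+\frac{4r^2T}{\pi^2}\Big).$$

Part (a) shows that neither a better optimizer nor access to the labels removes the cost of probing. Part (b) shows that Theorem 2 has the optimal dependence on $T$. Neither part uses locality.

### D. Tracking time-dependent control drift

Now let every $\theta_i^*$ move within its ball by at most $v$ per block.

**Theorem 4 (Optimal tracking).** *Let $v$ be sufficiently small and then $T$ sufficiently large. In the setting of Theorem 2, the step size $\eta_t=v^{2/3}$ gives*
$$\mathrm{Reg}(T)/T\le CN2^{-d/w}v^{2/3}.$$
*In the setting of Theorem 3, the worst-case value of $\mathrm{Reg}(T)/T$ is at least $c\,\kappa_j(p_jv)^{2/5}$ for prompt controllers. It is at least $c\,\kappa_jv^{2/3}$ for the controllers of part (b). Here $c>0$ is an absolute constant.*

### E. Noisy waiting and continuous operation

Two idealizations above can be relaxed.

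**Theorem 5 (Extensions).** *(a) Suppose each withheld qubit flips independently with probability $\gamma\le p$ while it waits. After a one-time drift, ending the probes at a suitable time gives*
$$\mathrm{Reg}(T)\le CN2^{-d/w}\big(1+\ln T+\sqrt{\gamma T}\big).$$

*(b) Consider a periodic circuit that runs indefinitely and is decoded in parallel windows, as specified in Appendix E. The probes leave its logical outputs unchanged, and $\mathbb E\|\delta_i\|^2\le C/t$ after $t$ updates.*

In part (a), the coefficient of $\sqrt T$ vanishes with the idle flip rate, even at fixed gate and readout noise. Part (b) requires no ideal boundaries between epochs.

## III. An exactly solvable example

Consider a transversal readout of the three-qubit repetition code. Qubit $j$ suffers a twirled rotation $e^{-\mathrm i\delta_jX}$ and a flip of probability $p$. Its total flip probability is $q_j=p+(1-2p)\sin^2\delta_j$.

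Read qubits 1 and 2. If they disagree, read qubit 3 normally and set $S=0$. If they agree, the majority is settled. In that case measure $Y_3$, here without error, and set $S=-s(-1)^{x_1}Y_3$, where $s$ is the twirling sign of $X_3$. The decoded bit is always that of ordinary majority voting, while
$$\mathbb E S=(1-q_1-q_2)(1-2p)\sin2\delta_3 .$$

Since $|S|\le1$, the Fisher information at calibration is at least $4(1-2p)^4$. As $p\to0$ this approaches the quantum limit of $4$, with no excess logical error.

For comparison, $L_0=3p^2-2p^3$ and $\kappa_3=p(1-p)(1-2p)$. By Theorem 3(a), a prompt block with the same information has excess error at least $(1-o(1))p^2/2$. Its logical error rate is therefore higher by at least about one sixth for as long as it probes.

## IV. Discussion

The trade-off between exploring the controls and protecting the data arises when every qubit is committed to a basis before decoding. Delaying a few of those commitments removes it, and improves the worst-case exponents for both one-time and continuing drift.

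The result has limits. Assumption 1 excludes memories whose data qubits are never measured or teleported. The convergence proof assumes unitary control errors, Pauli baseline noise and known couplings, although Theorem 1 needs none of these. The rates are tight in $T$ and $v$ for each fixed circuit, but the prefactors $N2^{-d/w}$ and $\kappa_j$ are not matched.

Our constants are conservative, and we report no simulations. Atoms and ions, whose idle bit-flip rates are small, are natural platforms on which to test the method at practical distances. Any sound stopping test can be used there, since Theorem 1 does not depend on the choice.

## Appendix A: Delayed readout and the stopping test

### 1. Equality of the logical channels

*Proof of Theorem 1.* Fix the first-stage outcome, and let $\sigma$ be the unnormalized state of $W$ and the untouched register. If the test rejects, the two procedures coincide. If it accepts, they give the same decision. Ordinary readout then leaves the register in the state $\sum_y\langle y|\sigma|y\rangle=\operatorname{tr}_W\sigma$. Any other measurement of $W$ leaves the same reduced state. ∎

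### 2. Sparse fault sets

The graph of locations has degree at most $\Delta$, which depends only on $w$. We use the standard bound $N(3\Delta)^k$ on its number of connected sets of size $k$. Put $\ell=\lceil d/w\rceil$, so that $\ell\ge m$.

**Lemma 1 (Random faults are sparse).** *For each $\zeta\in(0,1/2]$ there is $q=q(\zeta,w)>0$ with the following property. Mark locations independently with probability at most $q$, and mark one further fixed location. Let $F$ be the union of the marked cones. For $k_0\ge m$, the probability that $F$ is not $(1/24,k_0)$-sparse is at most $\zeta^{k_0}$.*

*Proof.* Let $K$ be connected, with $|K|=k\ge k_0$. The fixed cone covers at most $w\le k/48$ of its elements. If $|K\cap F|\ge k/24$, then at least $k/(48w)$ of the at most $wk$ locations whose cones meet $K$ are randomly marked. This has probability at most $2^{wk}q^{k/(48w)}$. Since $N\le2^k$, a union bound gives
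$$\sum_{k\ge k_0}\big(6\Delta\,2^wq^{1/(48w)}\big)^k .$$
Choose $q$ so that the base is at most $\zeta/2$. ∎

**Lemma 2 (Minimum-weight corrections are sparse).** *Let $F$ be an $(\alpha,k)$-sparse set of readouts containing $\operatorname{supp}e$. Let $\hat e$ have minimum weight among patterns with the syndrome of $e$. Then $G=F\cup\operatorname{supp}\hat e$ is $(2\alpha,k)$-sparse.*

*Proof.* No detector meets two components of $G$. Hence $e$ and $\hat e$ have the same syndrome when restricted to any component $J$. Minimality gives $|\operatorname{supp}\hat e\cap J|\le|F\cap J|$, so $|F\cap J|\ge|J|/2$.

Suppose $G$ has density at least $2\alpha$ in a connected set $K$ with $|K|\ge k$. Add to $K$ all components of $G$ that meet it. The enlarged set is connected, and $G$ still has density at least $2\alpha$ in it. Then $F$ has density at least $\alpha$ there, a contradiction. ∎

The same proof applies to decoding on any subset of the readouts and detectors.

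**Lemma 3 (Sparse errors are corrected).** *For sufficiently small $p$, the ML and minimum-weight decoders satisfy $\mathrm{Dec}(e)=0$ whenever $\operatorname{supp}e$ is $(1/6,\ell)$-sparse.*

*Proof.* For minimum-weight decoding, Lemma 2 splits $e+\hat e$ into words of $\mathcal C$ of weight less than $\ell\le d$. Each is annihilated by $\Lambda$.

For ML decoding, let $\varphi^0$ be the fault configuration consisting of the readout flips $e$. Let $\varphi$ be any configuration with the same syndrome. Each connected component of the difference $\varphi+\varphi^0$ produces a word of $\mathcal C$. Call the component *logical* if $\Lambda$ does not vanish on that word. A logical component $K$ has at least $\ell$ locations, so fewer than $|K|/6$ of them lie in $\operatorname{supp}e$. Therefore
$$\prod_{i\in K}\frac{\Pr[\varphi_i]}{\Pr[\varphi_i^0]}\le(2p)^{5|K|/6}(p^2)^{-|K|/6}\le(2\sqrt p)^{|K|}.$$

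Replacing $\varphi$ by $\varphi^0$ on all logical components gives a configuration in the logical class of $\varphi^0$. This configuration and the removed components, with their Pauli values, determine $\varphi$. The total probability of the other classes, divided by that of the class of $\varphi^0$, is thus at most
$$\exp\Big(N\sum_{k\ge\ell}(3\Delta\cdot15\cdot2\sqrt p)^k\Big)-1 .$$
Since $N\le2^\ell$, this is less than one when $p$ is below a constant depending only on $w$. ∎

### 3. Properties of the test

*Soundness.* Suppose the test accepts. For every $y$ supported in $W$, Lemma 3 gives
$$\mathrm{Dec}(\tilde x+y)=\Lambda(\tilde x+\hat e)+\mathrm{Dec}(\hat e+y)=\Lambda(\tilde x+\hat e).$$

*Acceptance.* Suppose $F\supseteq W$ is $(1/24,m)$-sparse and $\tilde x$ differs from a word of $\mathcal C$ only on $F$. Then the test accepts, by Lemma 2.

*Running time.* A tree of degree at most $\Delta$ with more than $\Delta m$ vertices splits into two trees with at least $m$ vertices each. One of them is at least as dense as the original. It therefore suffices to check connected sets with sizes in $[m,\Delta m]$, and there are polynomially many of these.

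## Appendix B: One-time control drift

The signal is collected only when the test accepts, which could bias it. The next lemma shows that this bias is a small multiple of the gate's own control error, so it creates no error floor.

**Lemma 4 (Restoring signal).** *For suitable constants $p_0,r,f$, there are constants $a\in(0,1/2]$ and $G$ such that, for every allowed input and all allowed controls,*
$$\mathbb E[\hat g_i]\cdot\delta_i\ge a\|\delta_i\|^2,\qquad\|\hat g_i\|^2\le G .$$

*Proof.* The second bound follows from $|S_b|\le1$. For the first, fix a probe $b=(i,P)$. Boundedly many footprints meet its own, so for small $f$ it is kept with probability $\pi_b\in[f/2,f]$. Condition on this event.

Averaging the labels at the other locations turns their control errors into independent Pauli faults of probability $O(r^2)$. Let $\varphi$ consist of these faults and all baseline faults. Averaging the label at $i$ with weight $s_b$ gives the linear map
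$$\mathcal K(\rho)=\mathbb E_R\big[s_b\,RV_iR\,\rho\,RV_i^\dagger R\big].$$
Let $\rho_\varphi$ be the final operator with faults $\varphi$ and with $\mathcal K$ inserted at $i$. Let $\Pi$ project onto the rejected first-stage outcomes. It commutes with $O_b$, so
$$\mathbb E S_b=\pi_b\nu_b\,\mathbb E\big[\operatorname{tr}(O_b\rho_\varphi)-\operatorname{tr}(\Pi O_b\rho_\varphi)\,\big|\,b\text{ kept}\big].\tag{B1}$$
The factor $\nu_b\in[2^{-w},1]$ accounts for errors in the rotated measurements.

*The main term.* Let $Q$ be $Z_D$ propagated back to $i$, and let $Q_i$ be its factor on the $n_i$ qubits there. Propagating $O_b$ back gives $\pm\mathrm iQP$, with the sign set by the later faults. Write $RQR=\chi(R)Q$. Orthogonality of the Pauli characters gives
$$\mathcal K^\dagger(\mathrm iQP)=\mathbb E_R\big[\chi(R)\,RV_i^\dagger(\mathrm iQP)V_iR\big]=c_bQ,$$
where
$$c_b=2^{-n_i}\operatorname{tr}\big(Q_iV_i^\dagger\,\mathrm iQ_iP\,V_i\big)=2h_{iP}\cdot\delta_i+O(\|\delta_i\|^2).$$
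The last step uses $Q_iPQ_i=-P$.

Just before $\mathcal K$, the observable $Q$ has a definite value $\pm1$, set by the earlier faults. The overall sign is a product of independent signs from the boundedly many locations whose cones meet the footprint. For small $p$ and $r$, each has mean at least $1/2$. The first term of (B1) therefore has mean $\omega_bc_b$, where $\omega_b\in[\omega,1]$ and $\omega>0$ depends only on $w$.

*The rejected term.* Let $F$ be the union of $B_i$ and the cones of all faulty or nominated locations. Expand $V_i$ in Paulis. This shows that $\rho_\varphi$ is supported on records that differ from $\mathcal C$ only on $F$. If $F$ is $(1/24,m)$-sparse, the test accepts all these records, and $\Pi\rho_\varphi=0$.

In every case, $\mathbb E_R s_b=0$ implies
$$\|\rho_\varphi\|_1\le2\|V_i-I\|=O(\|\delta_i\|).$$
Conditioning on $b$ being kept only nominates $b$ and excludes its neighbours. Hence Lemma 1 applies when $p+O(r^2)+15f\le q(\zeta,w)$. The second term of (B1) is then $O(\zeta\|\delta_i\|)$.

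Multiply (B1) by $h_{iP}\cdot\delta_i$ and sum over $P$. Assumption 2 and $\|\delta_i\|\le2r$ give
$$\mathbb E[\hat g_i]\cdot\delta_i\ge f\big(2^{-w}\omega\mu-O(r+\zeta)\big)\|\delta_i\|^2 .$$
The implied constant does not depend on $f,r,p$ or $\zeta$. Choose $\zeta$ small, and then choose $r,p_0,f$ small. ∎

*Proof of Theorem 2.* Soundness was shown in Appendix A. Put $u_t=\mathbb E\|\delta_{i,t}\|^2$. Projection does not increase the distance to $\theta_i^*$. Applying Lemma 4 conditionally on the past gives
$$u_{t+1}\le(1-2a\eta_t)u_t+G\eta_t^2 .\tag{B2}$$
Let $A=\max\{4r^2,G/a^2\}$, so that $u_1\le A$. If $u_t\le A/t$, then
$$u_{t+1}\le\frac A{t+1}\Big(\frac{t-1}t+\frac1{t+1}\Big)\le\frac A{t+1}.$$

By Theorem 1, $L_t$ is the failure probability of an unprobed block at the current controls. After twirling, a control fault occurs at $i$ with probability $O(\|\delta_{i,t}\|^2)$. If no control fault occurs, only the baseline flips remain. Given one at $i$, Lemmas 1 and 3 bound the failure probability by $2^{-\ell}$. Thus
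$$L_t-L_0\le C\,2^{-\ell}\sum_i\|\delta_{i,t}\|^2 .\tag{B3}$$
Taking expectations and summing over $t$ completes the proof. ∎

## Appendix C: Lower bounds on logical regret

Write $\kappa=\kappa_j$, and let $\partial j$ be the syndrome of $\mathbf 1_j$. It is nonzero, because $\kappa>0$. Fix the choices of a prompt controller for one block, and let $E$ be its excess failure probability at $\theta^*$.

Let $y$ be the flip pattern caused by the twirled error unitaries. It is independent of the baseline pattern $e$. If $\Omega$ is the law of its syndrome, define the overlap
$$o=\sum_\sigma\min\{\Omega(\sigma),\Omega(\sigma+\partial j)\}.$$
This one quantity bounds the logical cost from below and the information from above.

**Lemma 5 (Overlap costs logical error).** *We have $E\ge\kappa o$. If the error unitary at $j$ flips that qubit with probability $z$, then $o\ge2\min\{z,1-z\}$.*

*Proof.* For each unordered pair $\{\sigma,\sigma+\partial j\}$, take mass $\min\{\Omega(\sigma),\Omega(\sigma+\partial j)\}$ from the patterns of each syndrome, and couple the two parts. This writes the law of $y$ as a mixture. A total weight $o$ lies on uniform distributions over pairs $\{y',y''\}$ with $y'+y''\in\mathbf 1_j+\mathcal C$. The rest lies on point masses.

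For fixed $y'$, the map $x\mapsto\mathrm{Dec}(x+y')$ is itself a decoder. A point mass therefore fails with probability at least $L_0$, and a pair with probability at least $L_0+\kappa$. This proves the first claim.

For the second, the independent flip at $j$ leaves each syndrome of a pair with at least a fraction $\min\{z,1-z\}$ of that pair's mass. ∎

**Lemma 6 (Information requires overlap).** *Let $\mathsf P$ and $\mathsf P'$ be the laws of the record and labels at optima $\theta^*$ and $\theta^*\pm\beta$. Then*
$$\mathrm{KL}(\mathsf P\|\mathsf P')\le\chi^2(\mathsf P\|\mathsf P')\le\frac{4\beta^2}{p_j}(\beta^2+2o).$$

*Proof.* The first inequality is standard. For the second, reveal all baseline faults except the flip at $j$. This can only increase the divergence.

Fix these faults and the labels, and purify the input. Let $|\psi\rangle$ be the state at $\theta^*$ just before the flip at $j$. At the other optimum the state is $e^{\pm\mathrm i\beta X_j}|\psi\rangle$.

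For a pair of records $\{x,x+\mathbf 1_j\}$, let $M_0,M_1$ be their probabilities in $|\psi\rangle$, and put $M=M_0+M_1$. The rotation preserves $M$. It changes each probability by at most $\beta^2M+2\beta\sqrt{M_0M_1}$. The final flip does not enlarge this change, and it makes both probabilities at least $p_jM$. The pair's contribution to $\chi^2$ is therefore at most
$$\frac{2\big(\beta^2M+2\beta\sqrt{M_0M_1}\big)^2}{p_jM}\le\frac{4\beta^4M+16\beta^2\min\{M_0,M_1\}}{p_j}.$$

Sum over pairs. Merging records of equal syndrome can only increase the sum of the minima. So can moving the average over labels inside each minimum. The averaged syndrome law is a translate of $\Omega$, so the expected sum is at most $o/2$. ∎

*Proof of Theorem 3(a).* Divide the $\chi^2$ bound by $\beta^2$, let $\beta\to0$, and use $o\le E/\kappa$. This gives the bound on the Fisher information.

For the regret, compare $\theta^*=\pm\xi$, where $\xi^4=p_j/(256T)$. Then $\xi\le r$ and $\xi<1/4$. The twirled flip probability at $j$ is
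$$z_\pm=|\langle1|e^{\pm\mathrm i\xi X}A|0\rangle|^2 .$$
Thus $\min\{z_\pm,1-z_\pm\}=\sin^2(\phi_\pm/2)$, where $\phi_\pm$ is the angle between the Bloch axis of $A|0\rangle$ and that of $e^{\mp\mathrm i\xi X}|0\rangle$. The latter two axes meet at an angle $4\xi$, so one of $\phi_\pm$ is at least $2\xi$. By Lemma 5, every choice of the controller has
$$E_++E_-\ge2\kappa\sin^2\xi,\qquad E_\pm\ge0 .\tag{C1}$$

If $\mathrm{Reg}_+>2\kappa\xi^2T$, the claim follows. Otherwise, Lemmas 5 and 6 and the chain rule bound the relative entropy of the two histories by
$$\frac{16\xi^2}{p_j}\Big(4\xi^2T+\frac{2\,\mathrm{Reg}_+}\kappa\Big)\le\frac{128\xi^4T}{p_j}=\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Integrating (C1) over the common part of the two laws gives $\mathrm{Reg}_++\mathrm{Reg}_-\ge\kappa T\sin^2\xi$. Finally, use $\sin^2\xi\ge0.8\,\xi^2$ and $\xi^2T=\sqrt{p_jT}/16$. ∎

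*Proof of Theorem 3(b).* We use two standard facts. Any measurement after one application of $e^{\mathrm i\theta^*X}$ has Fisher information at most $4$ [16]. The van Trees inequality [17] bounds the Bayes mean squared error of any estimator below by $1/(I+I_0)$. Here $I$ bounds the Fisher information of the data, and $I_0$ is that of a smooth prior density vanishing at the endpoints.

Take the prior density $r^{-1}\cos^2(\pi\theta^*/2r)$ on $[-r,r]$, which has $I_0=\pi^2/r^2$. Conditional Fisher informations add over blocks, so
$$\mathbb E(\theta_t-\theta^*)^2\ge\frac1{4(t-1)+\pi^2/r^2}.$$
Since $|\theta_t-\theta^*|\le\pi/4$, Lemma 5 gives
$$L_t-L_0\ge2\kappa\sin^2(\theta_t-\theta^*)\ge\kappa(\theta_t-\theta^*)^2.$$
Summing over $t$ proves the bound on average over the prior, and hence for some $\theta^*$. ∎

**Lemma 7 (Generic positivity).** *Fix the gate noise. For almost all readout rates, the following holds. If the ML decoder corrects every flip pattern of weight at most one, then $\kappa_j>0$ for every bit $j$ on which it depends. At least one such bit exists.*

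*Proof.* Take two cosets of $\ker\Lambda$ that differ by a word $c\in\mathcal C\setminus\ker\Lambda$. The difference of their probabilities is a polynomial in the readout rates. Suppose it vanishes identically. Evaluating it on $\{0,1\}^n$ shows that the law of the gate-induced flips, modulo $\ker\Lambda$, is invariant under adding $c$. This forces one of its Fourier coefficients to vanish. But each coefficient is a product of factors that are at least $1-2p>0$. Hence ties occur only on a null set, outside which the ML decoder $\mathrm{Dec}^*$ is unique.

If $\kappa_j=0$, a single decoder is optimal for both $e$ and $e+y$, for some $y=\mathbf 1_j+c$ with $c\in\mathcal C$. Uniqueness gives $\mathrm{Dec}^*(x+y)=\mathrm{Dec}^*(x)$ for all $x$. Setting $x=0$ gives $\Lambda(c)=0$, so $\mathrm{Dec}^*$ does not depend on bit $j$. Finally, $\mathrm{Dec}^*$ is not constant, because $\Lambda\ne0$. ∎

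In the setting of Theorem 2, Lemma 3 supplies the hypothesis on patterns of weight at most one.

## Appendix D: Time-dependent control drift

*Proof of Theorem 4.* For the upper bound, combine the step (B2) with
$$\|x+y\|^2\le(1+a\eta)\|x\|^2+\big(1+1/(a\eta)\big)\|y\|^2,$$
where $y$ is the displacement of the optimum. This gives
$$u_{t+1}\le(1-a\eta)u_t+2G\eta^2+\frac{2v^2}{a\eta}.$$
For $\eta=v^{2/3}$ we obtain $u_t\le4r^2(1-a\eta)^{t-1}+O(v^{2/3})$. Now apply (B3).

For the lower bounds we divide time into independent periods, as in Ref. [18]. A period has $3\tau$ blocks. The optimum moves linearly from $0$ to a random height, stays there for $\tau$ blocks, and returns linearly. We condition on the history before the period.

For prompt controllers the height is $\pm\xi$ with a fair sign, where $\xi^4=p_j/(768\tau)$. Let $\tau$ be the least integer with $v\tau\ge\xi$. The two possible optima never differ by more than $2\xi$, so the relative entropy estimate of Appendix C applies with $T=3\tau$. Inequality (C1) holds throughout the middle third. The expected regret of the period is therefore $\Omega(\kappa\xi^2\tau)$. For small $v$ we have $\xi\le r$ and $\xi^2=\Theta((p_jv)^{2/5})$.

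For arbitrary measurements, take $\tau=\lceil v^{-2/3}\rceil$ and draw the height from the cosine-squared prior on $[-v\tau,v\tau]$. Each block supplies Fisher information at most $4$ about the height. In the middle third, the van Trees inequality gives mean squared error at least
$$\frac1{8\tau+\pi^2/(v\tau)^2}=\Omega(v^{2/3}).$$
Lemma 5 converts this into the stated regret. ∎

## Appendix E: Noisy waiting and continuous operation

*Proof of Theorem 5(a).* A waiting flip is an extra Pauli fault inside $W$, followed by the readout of Theorem 1. In Lemma 4 it changes only the constant $\omega$, since $W\subseteq F$ already. The argument for (B3), with nominated locations also marked, shows that these flips add at most $N\gamma2^{-\ell}$ to the failure probability of a probed block.

Probe for $T_0=\min\{T,\lceil\sqrt{T/\gamma}\rceil\}$ blocks and then freeze the controls. The regret is at most
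$$CN2^{-\ell}\Big(1+\ln T+\gamma T_0+\frac{T-T_0}{T_0}\Big),$$
which gives the claim. ∎

*The continuous setup.* The readouts form time layers, and each cone and detector lies within two consecutive layers. Each gate is executed a bounded time before the readouts in its cone. Gates repeat with bounded period, and all copies of a gate share their controls. Logical outputs are linear functions of the corrected record that vanish on words of $\mathcal C$ of weight less than $d$.

We use a parallel-window decoder [19]. Every $4m'$-th layer is a *cut*. Its *window* consists of the layers within distance $m'$ of it. A *slab* consists of the layers strictly between two consecutive cuts. Decoding has two steps.

1. In each window, find a minimum-weight pattern explaining the detectors contained in it. Apply only its restriction to the cut.
2. In each slab, apply a minimum-weight pattern that clears all detectors meeting the slab. Flag a failure if none exists.

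A *region* is a slab together with its two windows. Let $N$ count the locations whose cones meet a region. Take $m'\ge m$, with $m'$ also large compared with the period and the execution delay. Assume the remaining hypotheses of Theorem 2.

In every third slab, nominate probes from one copy of each gate whose footprints lie outside the windows. Hold the controls fixed over that region and update them afterwards. Run both decoding steps with zeros on $W$. Accept if the slab correction $\hat c$ exists and $W\cup\operatorname{supp}\hat c$ is $(1/6,m)$-sparse. A qubit thus waits for $O(m')$ layers, plus the decoding time.

*Proof of Theorem 5(b).* The withheld bits enter only step 2 of their own slab. Suppose the test accepts, and let $\hat c'$ be the correction for another assignment $y$ of these bits. By Lemma 2, the set $W\cup\operatorname{supp}\hat c\cup\operatorname{supp}\hat c'$ is $(1/3,m)$-sparse. The two corrected records differ by $y+\hat c+\hat c'$, which therefore splits into words of $\mathcal C$ of weight less than $m\le d$. All logical outputs agree, so the proof of Theorem 1 applies.

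For acceptance, suppose the flips $e$ in the region, including those introduced by the zeros, lie in a $(1/24,m)$-sparse set $F\supseteq W$. Let $\hat e$ be the sum of the two window patterns. By Lemma 2, $G=F\cup\operatorname{supp}\hat e$ is $(1/12,m)$-sparse. Its components have fewer than $m$ elements.

If a component meets a cut, every detector touching it lies in that cut's window. The restriction of $e+\hat e$ to that component is thus in $\mathcal C$. Add all such restrictions to the error remaining after step 1. The result vanishes on the cuts and is supported in $G$. Its restriction to the slab is a valid correction for step 2. A second application of Lemma 2 shows that the test accepts.

This is the only property of the test used in Lemma 4. Unprobed copies of a gate have independent labels and act as Pauli faults. Earlier measurements act outside the region, so conditioning on them preserves its ideal detector parities. Lemma 4 and the recursion (B2) therefore hold at every update. ∎
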